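# Decomposition of neuronal assembly activity from jittered spike times

Claude

*Autonomous unpublished manuscript*

**Abstract:** Empirical de-Poissonization recovers from a pooled spike train the rate $\nu_n$ at which $n$ neurons fire together, provided they do so at the same instant. We ask how well the rates can be recovered if each spike is displaced at random, with nothing known about the displacements except an integrable bound $\tau$ on their tail. For observation length $T$, let $r_d(T)$ be the value at which the curves $h\mapsto\tau(h)$ and $h\mapsto(h^d/T)^{1/2}$ cross. For independent displacements, that is, for a Neyman–Scott process with unknown size and dispersal laws, the minimax rate for every $\nu_n$ is $r_1(T)$. No bound on the assembly size and no smoothness are required. For Gaussian tails this rate is $(\log T)^{1/4}T^{-1/2}$. If displacements within an event may be dependent and at most $N$ neurons take part, the minimax rate is $r_{N-1}(T)$.

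## 1. Introduction

Ehm et al. [5] proposed to look for cell assemblies in the pooled spike train of a neuronal population. In their model the spike count in a bin is compound Poisson, and the rate $\nu_n$ of $n$-fold coincidences is read off from the logarithm of the empirical characteristic function. The error decays like $T^{-1/2}$ in the observation length $T$, and the largest order present need not be known. The model assumes exact synchrony, however. In their discussion the authors note that jitter in real spike times calls for wide bins, while their estimator calls for narrow ones.

This tension is severe. Suppose that there are only single spikes and pairs, and that the spikes of a pair are displaced by $Y_1$ and $Y_2$. The count in a bin of width $h$ is still compound Poisson, but pairs now appear at the rate $\nu_2E(1-|Y_1-Y_2|/h)^+$. The bias is thus of order $1/h$, whereas the variances in [5] grow exponentially with $h$. Balancing the two suggests an error of order $1/\log T$.

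Here we determine what jitter really costs. If spikes are displaced independently, all orders can be estimated at the same rate as pairs, and for light tails this rate is within a logarithmic factor of $T^{-1/2}$. Without independence the rate deteriorates with the largest order.

We make two assumptions.

(A1) For each $n\ge1$, events of order $n$ form a Poisson process on $\mathbb R$ with rate $\nu_n$. These processes are independent, and $\sum_n n^6\nu_n\le B$.

(A2) An event of order $n$ at time $x$ produces spikes at $x+Y_1,\dots,x+Y_n$. The displacement vectors of different events are independent of each other and of the event times, and their law depends only on $n$. Each coordinate satisfies $P(|Y_i|>t)\le\tau(t)$ for $t\ge0$.

The constant $B>0$ and the function $\tau:[0,\infty)\to[0,1]$ are given. We take $\tau$ continuous, nonincreasing and integrable, with $\tau(1)>0$. Two classes of such models will be considered.

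- In the class $\mathcal I$, all displacements are independent with one unknown law $F$. Infinitely many $\nu_n$ may be positive.
- In the class $\mathcal D_N$, where $N\ge2$, the laws of the displacement vectors are unknown and otherwise arbitrary, and $\nu_n=0$ for $n>N$.

**Problem:** The times of all spikes in $[0,T]$ are observed, with multiplicities, but without any indication of which spikes belong together. Find the best possible rate for estimating $\nu_n$.

Without jitter the problem is trivial for exact spike times, and for bin counts it is the decompounding problem of Buchmann and Grübel [4]. Jittered versions of the model appear in Bäuerle and Grübel [3] and Trousdale et al. [15]. Cumulants of pooled counts were used to detect assemblies by Staude et al. [14].

The members of $\mathcal I$ are the cluster processes of Neyman and Scott [11]. Their likelihood is intractable (Baudin [2]). Inference has typically assumed parametric size and dispersal laws (Andersson and Mrkvička [1]), or Poisson cluster sizes, as in the recent work [16] on the total event rate. Minimax rates are known for the dispersal density when the event times are observed too (Hoffmann and Trabs [7]), and for the second-order spectrum (Mastrilli [10]). Robert [12] estimates cluster size laws of extreme values by decompounding, in a regime where clusters become rare so that long bins are harmless. We know of no earlier minimax result for the cluster size law of a Neyman–Scott process in which both laws are nonparametric.

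Section 2 constructs the estimator for $\mathcal I$, and Section 3 states the results. The main step, a stability estimate, is proved in Section 4. Section 5 gives the lower bounds, and Section 6 discusses scope and limitations. Two supporting arguments are placed in the appendices.

## 2. Estimating the rates $\nu_n$ — a proposal based on soft bins

Fix $q\in(0,1)$. Throughout, $c$ and $C$ denote positive constants depending only on $B,\tau,q$, and also on $N$ where a largest order is specified. Put $\nu_+=\sum_n\nu_n$ and
$$\mu_m=\sum_n n(n-1)\cdots(n-m+1)\,\nu_n,\qquad \Phi(s)=\sum_n\nu_n\big((1-s)^n-1\big).$$
The function $\Phi$ is analytic in $D=\{|1-s|<1\}$, where $|\Phi(s)|\le\mu_1|s|$. Its Taylor coefficients in powers of $1-s$ are $-\nu_+,\nu_1,\nu_2,\dots$.

Consider a model $\vartheta=(\nu,F)\in\mathcal I$, and let $f$ be the characteristic function of $F$. Set $\omega=(40\int\tau)^{-1}$ and $I=[-\omega,\omega]$. Then
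$$|f(\xi)-1|\le 1/40\qquad(\xi\in I).\tag{2.1}$$
We write $\|\cdot\|$ for the norm of $L^2(I)$.

Bins will be replaced by windows that are nearly Gaussian and involve only the frequencies in $I$. Let $Y'$ have a fixed Schwartz probability density whose Fourier transform is supported in $I$. With $g(x)=e^{-x^2}$ and $\sigma_j=2^j\sigma_0$, define for $j\ge0$
$$u_j(x)=E\,g\big((x+Y')/\sigma_j\big),\qquad p_j(x)=\int u_j(x+y)\,F(dy).$$
The constant $\sigma_0\ge1$ is chosen in Lemma 1. Both functions take values in $(0,1]$ and have integral $\sqrt\pi\,\sigma_j$. The exponential formula for Poisson processes gives, with the product taken over all spikes,
$$\gamma_j(s):=E\prod_t\big(1-su_j(t)\big)=e^{A_j(s)},\qquad A_j(s)=\int\Phi\big(sp_j(x)\big)\,dx\qquad(s\in D).\tag{2.2}$$
The empirical counterpart is
$$\widehat\gamma_j(s)=\frac1T\int_0^T\prod_{t\in[0,T]}\big(1-su_j(t-x)\big)\,dx .$$

A wide window is used only for small $s$, where $\gamma_j(s)$ stays away from zero. Noting that $D=\{re^{i\theta}:0<r<2\cos\theta\}$, put
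$$\begin{aligned}
\Omega&=\{re^{i\theta}:\ 0<r\le(2-2\delta)\cos\theta,\ \ |\theta|\le\pi/2-2\delta-\delta r^{1/9}\},\\
\Sigma&=\{re^{i\theta}:\ 0<r\le(2-\delta)\cos\theta,\ \ |\theta|\le\pi/2-\delta\},
\end{aligned}$$
where $\delta>0$ is so small that $\Omega$ contains the disc $|1-s|\le q$. The $j$-th window is used on $\Sigma_j=\{s\in\Sigma:|s|\le4\cdot8^{-j}\}$.

Information about $F$ comes from pairs and triples of spikes. For any model satisfying (A1), (A2) and any bounded function $k$ on $\mathbb R^{m-1}$, let
$$c_m(k)=\sum_n\nu_n\,E\sum_{i_1,\dots,i_m\le n\ \text{distinct}}k(Y_{i_2}-Y_{i_1},\dots,Y_{i_m}-Y_{i_1}).$$
This is the reduced factorial cumulant measure, and $c_m(1)=\mu_m$. In the class $\mathcal I$, the Fourier transforms of $c_2$ and $c_3$ are
$$S_2(\xi)=\mu_2|f(\xi)|^2,\qquad S_3(\xi,\eta)=\mu_3f(\xi)f(\eta)f(-\xi-\eta).$$
We do not estimate the function $S_3$ of two variables, but only its marginal
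$$M(\xi)=\int_{H_\xi}S_3(\xi,\eta)\,d\eta,\qquad H_\xi=\{\eta\in I:\xi+\eta\in I\},\quad\xi\in I.$$
Thus $M(\xi)=c_3(k_\xi)$, where
$$k_\xi(t,t')=e^{i\xi t}\int_{H_\xi}e^{i\eta t'}d\eta,\qquad |k_\xi(t,t')|\le\frac{C}{1+|t'|}.\tag{2.3}$$

To estimate $c_m(k)$ for $m\ge2$ we use roots of unity, an idea due to Good [6]. Put $T'=T/(6m)$, cut $[0,T]$ into $2m$ equal intervals, and keep every second one. Translate each of these $m$ stretches to $[-T',2T']$, give the spikes of the $l$-th stretch the mark $e^{2\pi il/m}$, and pool them. For $1\le h\le T'/2$, let $k^h=k\,1_{[-2h,2h]^{m-1}}$ and
$$\widehat c_m(k)=\frac1{mT'}\sum\zeta_1\cdots\zeta_m\,1_{[0,T']}(t_1)\,k^h(t_2-t_1,\dots,t_m-t_1).\tag{2.4}$$
The sum runs over ordered $m$-tuples of distinct spikes, with times $t_i$ and marks $\zeta_i$. This yields estimates $\widehat\mu_2$, $\widehat S_2$ and $\widehat M$.

Finally, write $\mathbf m(\vartheta)=(\mu_2,S_2,M,(\gamma_j)_{j\ge0})$, and let $\widehat{\mathbf m}$ be the corresponding list of estimates. The distance between two such lists is
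$$\Delta=|\mu_2-\tilde\mu_2|+\|S_2-\tilde S_2\|+\|M-\tilde M\|+\sup_{j\ge0}\ \sup_{s\in\Sigma_j}\frac{|\gamma_j(s)-\tilde\gamma_j(s)|}{2^j|s|^{2/3}}.\tag{2.5}$$
*The estimator $\widehat\vartheta=(\widehat\nu,\widehat F)$ minimizes $\Delta(\widehat{\mathbf m},\mathbf m(\vartheta))$ over $\mathcal I$, to within $T^{-1/2}$.*

A measurable choice is possible. Since $2^{-j}|s|^{-2/3}|\gamma_j(s)-1|\le C|s|^{1/3}$, the weighted functions vanish as $s\to0$ or $j\to\infty$, so $\mathbf m(\mathcal I)$ is separable. One may therefore take the first suitable member of a dense sequence.

## 3. Asymptotics

For $d\ge1$ and $T\ge\tau(1)^{-2}$, define $h_d\ge1$ and $r_d(T)$ by
$$r_d(T)=\tau(h_d)=\big(h_d^{\,d}/T\big)^{1/2}.\tag{3.1}$$
Since $\tau(h)\le C/h$, we have $h_d\le CT^{1/3}$. Hence $h=h_d$ is admissible in (2.4) for large $T$.

We call $r(T)$ the minimax rate for $\nu_n$ over a class if two things hold. First, some estimator has error $O_p(r(T))$ uniformly over the class. Second, there is $c_n>0$ such that, for all large $T$, every estimator errs by at least $c_nr(T)$ with probability at least $1/3$ under some member of the class.

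**Theorem 1.** *For every $n\ge1$, the minimax rate for $\nu_n$ over $\mathcal I$ is $r_1(T)$. The estimator of Section 2, with $h=h_1$, satisfies*
$$|\widehat\nu_+-\nu_+|+\sup_{n\ge1}q^n|\widehat\nu_n-\nu_n|=O_p\big(r_1(T)\big)\tag{3.2}$$
*uniformly over $\mathcal I$. If $F$ is known, there is an estimator satisfying (3.2) with $T^{-1/2}$ in place of $r_1(T)$.*

In particular, the tail sums $\rho_m=\nu_+-\sum_{n<m}\nu_n$ studied in [5] are estimated at the rate $r_1(T)$.

**Theorem 2.** *For $1\le n\le N$, the minimax rate for $\nu_n$ over $\mathcal D_N$ is $r_{N-1}(T)$.*

Up to constant factors, the rates in some typical cases are as follows.

| Tail bound $\tau(t)$ | Independent jitter, any order | Dependent jitter, order $\le N$ |
|---|---|---|
| compact support | $T^{-1/2}$ | $T^{-1/2}$ |
| $e^{-t^2}$ | $(\log T)^{1/4}T^{-1/2}$ | $(\log T)^{(N-1)/4}T^{-1/2}$ |
| $e^{-t}$ | $(\log T)^{1/2}T^{-1/2}$ | $(\log T)^{(N-1)/2}T^{-1/2}$ |
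| $(1+t)^{-\beta}$, $\beta>1$ | $T^{-\beta/(2\beta+1)}$ | $T^{-\beta/(2\beta+N-1)}$ |

The upper bound in Theorem 1 rests on two propositions, proved in Section 4 and Appendix B, respectively.

**Proposition 1.** *For all $\vartheta,\tilde\vartheta\in\mathcal I$,*
$$|\nu_+-\tilde\nu_+|+\sup_nq^n|\nu_n-\tilde\nu_n|\le C\,\Delta\big(\mathbf m(\vartheta),\mathbf m(\tilde\vartheta)\big).$$
*If $F=\tilde F$, the last term of (2.5) suffices on the right.*

**Proposition 2.** *With $h=h_1$, one has $\Delta(\widehat{\mathbf m},\mathbf m(\vartheta))=O_p(r_1(T))$ uniformly over $\vartheta\in\mathcal I$. The last term of this distance has expectation at most $CT^{-1/2}$.*

*Proof of the upper bounds.* The definition of $\widehat\vartheta$ gives
$$\Delta\big(\mathbf m(\widehat\vartheta),\mathbf m(\vartheta)\big)\le2\Delta\big(\widehat{\mathbf m},\mathbf m(\vartheta)\big)+T^{-1/2},$$
so the two propositions imply (3.2). If $F$ is known, minimize only the last term of (2.5), and only over $\nu$.

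In $\mathcal D_N$ one has
$$\nu_n=\sum_{m=n}^N\frac{(-1)^{m-n}\mu_m}{n!\,(m-n)!}.$$
The number of observed spikes divided by $T$ is unbiased for $\mu_1$, with variance at most $B/T$. For $2\le m\le N$, Lemma 4 in Appendix B gives $\widehat c_m(1)-\mu_m=O_p\big(\tau(h)+(h^{m-1}/T)^{1/2}\big)$ uniformly. Now take $h=h_{N-1}$. ∎

## 4. Connection with Abel inversion

If $p_j$ were exactly Gaussian, (2.2) would be an Abel integral equation for $\Phi$. To see how it is solved, write $\dot\Psi(s)=s\Psi'(s)$ for an analytic function $\Psi$ with $\Psi(s)=O(|s|)$. Polar coordinates give
$$\iint\dot\Psi\big(ze^{-x^2-y^2}\big)\,dx\,dy=\pi\Psi(z),\tag{4.1}$$
and the left side can be computed from $s\mapsto\int\Psi(sg(x))\,dx$.

The actual $p_j$ is close to a Gaussian, but its tails may be irregular. Since (4.1) involves a derivative, a direct perturbation argument fails. We treat the peak and the tails separately. At the peak, (4.1) has a stable version given by the divergence theorem. The tails involve $\Psi$ only at points well inside $\Omega$, where Cauchy's estimates apply. These estimates deteriorate near $s=0$, and the widening windows compensate for that.

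**Lemma 1.** *There are constants $\sigma_0\ge1$ and $C$ with the following property, for every $F$ allowed in $\mathcal I$. Let $\Psi$ be analytic in $D$, with $\Psi(s)/s$ bounded, and suppose that*
$$\Big|\int\Psi\big(sp_j(x)\big)\,dx\Big|\le\varepsilon\,2^j|s|^{2/3}\qquad(j\ge0,\ s\in\Sigma_j).\tag{4.2}$$
*Then $|\Psi|\le C\varepsilon$ on $\Omega$.*

*Proof.* In this proof $\sigma_0$ is large, and the constants do not depend on it. The sets $\Omega$ and $\Sigma_j$ are mapped into themselves by multiplication with $t\in(0,1]$. Write $\mathbb B(s,r)$ for the closed disc with center $s$ and radius $r$. For some $c>0$,
$$\mathbb B(s,c|s|)\subset D\quad(s\in\Sigma),\qquad \mathbb B(z,c|z|)\subset\Sigma\quad(z\in\Omega),\tag{4.3}$$
$$\mathbb B\big(tz,\,ct|z|^{10/9}\big)\subset\Omega\qquad(z\in\Omega,\ 0<t\le1/2).\tag{4.4}$$
The inclusions (4.3) hold because $\log\cos\theta$ is Lipschitz away from $\pm\pi/2$. A point of the disc in (4.4) has modulus at most $3|z|/4$, and its argument is within $2c|z|^{1/9}$ of that of $z$. For small $c$ it satisfies the radial constraint of $\Omega$. It also satisfies the angular constraint, which the smaller modulus relaxes by at least $\delta(1-(3/4)^{1/9})|z|^{1/9}$.

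Let $Q=\sup_\Omega|z|^{-2/3}|\Psi(z)|$, which is finite. Fix $z\in\Omega$, choose $j\ge0$ with $8^{-j-1}<|z|/2\le8^{-j}$, and put $\sigma=\sigma_j$. Then
$$\sigma\ge c\,\sigma_0|z|^{-1/3}.\tag{4.5}$$
Let $p(x)=p_j(\sigma x)=E\,g(x+(Y+Y')/\sigma)$, where $Y\sim F$ is independent of $Y'$. We have $E|Y+Y'|\le C$, and $\int|g(x+y)-g(x)|(1+|x|)\,dx\le C|y|$ for every $y$. Therefore
$$\|p-g\|_{C^3}\le C/\sigma,\qquad\int|p-g|\,(1+|x|)\,dx\le C/\sigma .$$
Since $(1+|x|)^{-2}$ is integrable, Hölder's inequality gives
$$\int|p-g|^{2/3}dx\le C\sigma^{-2/3}.\tag{4.6}$$

Take a fixed smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and set $\bar p=g+\chi\cdot(p-g)$. The function $-\log\bar p$ differs from $x^2$ by $O(1/\sigma)$ in $C^3(\mathbb R)$. Hence $\bar p$ has a unique maximum point $x^*$, with value $p^*=1+O(1/\sigma)$. Put
$$R(x,y)=p(x)g(y)/p^*,\qquad\bar R(x,y)=\bar p(x)g(y)/p^* .$$
These functions agree for $|x|\le1$. For $|x|\ge1$ both are at most $1/2$, because $e^{-1}<1/2$. In particular, both take values in $(0,1]$. The integrals of $\dot\Psi$ below converge absolutely, since $\Psi'$ is bounded on $\Sigma$ by (4.3).

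*Step 1: the data.* Let $A(s)=\int\Psi(sp(x))\,dx$. By (4.2), $|A(s)|\le\varepsilon|s|^{2/3}$ on $\Sigma_j$. By (4.3) and the choice of $j$, each point $s=zg(y)/p^*$ is the center of a disc of radius $c|s|$ in $\Sigma_j$. At such a point Cauchy's estimate gives $|sA'(s)|\le C\varepsilon|s|^{2/3}$. Since $sA'(s)=\int\dot\Psi(zR(x,y))\,dx$, integration over $y$ yields
$$\Big|\iint\dot\Psi(zR)\Big|\le C\varepsilon|z|^{2/3}.\tag{4.7}$$

*Step 2: the tails.* On the disc (4.4) we have $|\Psi|\le CQ(t|z|)^{2/3}$. Cauchy's estimates for $\Psi'$ and $\Psi''$ give
$$\Big|\frac{d}{dt}\dot\Psi(tz)\Big|=|z|\,\big|\Psi'(tz)+tz\Psi''(tz)\big|\le CQ\,|z|^{2/3-2/9}\,t^{-1/3}\qquad(0<t\le1/2).$$
Consequently $|\dot\Psi(zR)-\dot\Psi(z\bar R)|\le CQ|z|^{2/3-2/9}|R-\bar R|^{2/3}$ everywhere. Using $|p-\bar p|\le|p-g|$, then (4.6) and (4.5), we obtain
$$\iint\big|\dot\Psi(zR)-\dot\Psi(z\bar R)\big|\le CQ|z|^{2/3-2/9}\sigma^{-2/3}\le CQ\,\sigma_0^{-2/3}|z|^{2/3}.\tag{4.8}$$

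*Step 3: the peak.* Translate $x$ so that $x^*=0$, and let $V=-\log\bar R$. Then $V(0,0)=0$ and $\nabla V=(2xa(x),2y)$, where
$$a(x)=\tfrac12\int_0^1(-\log\bar p)''(tx)\,dt,\qquad|a-1|+|a'|\le C/\sigma .$$
In particular, $\bar R\le e^{-(x^2+y^2)/2}$. Away from the origin, the vector field
$$X=\frac{(x,y)}{2(a(x)x^2+y^2)}$$
satisfies
$$X\cdot\nabla V=1,\qquad|\operatorname{div}X|=\frac{|a'(x)x^3|}{2(a(x)x^2+y^2)^2}\le\frac{C}{\sigma\sqrt{x^2+y^2}}.$$
Its flux through a circle about the origin tends to $\pi/\sqrt{a(0)}$ as the radius tends to zero. Now $\dot\Psi(z\bar R)=-X\cdot\nabla[\Psi(z\bar R)]$. Integrating by parts outside a small disc, and letting the disc shrink, we find
$$\iint\dot\Psi(z\bar R)=\frac{\pi}{\sqrt{a(0)}}\,\Psi(z)+\iint\Psi(z\bar R)\operatorname{div}X.\tag{4.9}$$
Because $|\Psi(z\bar R)|\le Q|z|^{2/3}\bar R^{2/3}$, there is no boundary term at infinity, and the last integral has modulus at most $CQ|z|^{2/3}/\sigma$.

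Combining (4.7)–(4.9) and taking the supremum over $z$ gives $Q\le C\varepsilon+C\sigma_0^{-2/3}Q$. Choose $\sigma_0$ so that $C\sigma_0^{-2/3}\le1/2$. ∎

From now on $\sigma_0$ is fixed and absorbed into the constants. It remains to deal with the unknown $F$. This law cannot be estimated uniformly well: it is invisible if all events are single spikes, and the phase of $f$ is invisible if no event has order three or more. The next lemma therefore weights each error by the amount of synchrony that reveals it. It is proved in Appendix A.

**Lemma 2.** *Let $\vartheta,\tilde\vartheta\in\mathcal I$ and $\varepsilon=\Delta(\mathbf m(\vartheta),\mathbf m(\tilde\vartheta))$. There is $b\in\mathbb R$ such that*
$$\mu_2\,\big\||f|^2-|\tilde f|^2\big\|\le C\varepsilon,\qquad\min(\mu_2,\mu_3)\,\big\|f-e^{ib\xi}\tilde f\big\|\le C\varepsilon .$$

The same weights govern the effect of these errors on (2.2), as the following proof shows.

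*Proof of Proposition 1.* Let $\varepsilon$ be as in Lemma 2. Since all rates are bounded by $B$, we may assume that $\varepsilon$ is small. On $\Sigma_j$ we have $|\tilde A_j(s)|\le C2^j|s|\le C$, and hence
$$\big|e^{A_j(s)-\tilde A_j(s)}-1\big|\le C\varepsilon\,2^j|s|^{2/3}\le C\varepsilon\le1/2 .$$
The difference $A_j-\tilde A_j$ is continuous along each ray in $\Sigma_j$ and tends to zero at the origin. It is therefore the principal logarithm of its exponential, so that
$$|A_j(s)-\tilde A_j(s)|\le C\varepsilon\,2^j|s|^{2/3}.\tag{4.10}$$
For $\Psi=\Phi-\tilde\Phi$ we have
$$\int\Psi(s\tilde p_j)=A_j(s)-\tilde A_j(s)+\Big[\int\Phi(s\tilde p_j)-\int\Phi(sp_j)\Big].\tag{4.11}$$

The bracket vanishes if $F=\tilde F$. In general it is unchanged when $\tilde p_j$ is replaced by its translate $\tilde p_j^{\,b}=\tilde p_j(\cdot+b)$. Write
$$\Phi(s)=-\mu_1s+\nu_2s^2+\Phi_3(s),\qquad\Phi_3(s)=\sum_{n\ge3}\nu_n\big((1-s)^n-1+ns\big).$$
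In $D$,
$$|\Phi_3'(s)|\le|s|\sum_{n\ge3}n(n-1)\nu_n\le|s|\min(\mu_2,\mu_3).$$
The linear term does not contribute to the bracket, since $\int p_j=\int\tilde p_j$. The Fourier transforms of $p_j$ and $\tilde p_j^{\,b}$ are $f$ and $e^{ib\xi}\tilde f$ times that of $u_j$, which is supported in $I$ and bounded by $C2^j$. By Plancherel's theorem and Lemma 2, the quadratic term contributes at most
$$C|s|^24^j\,\nu_2\big\||f|^2-|\tilde f|^2\big\|\le C\varepsilon\,4^j|s|^2 .$$
In the same way, $\Phi_3$ contributes at most
$$|s|^2\min(\mu_2,\mu_3)\,\|p_j+\tilde p_j^{\,b}\|_{L^2(\mathbb R)}\,\|p_j-\tilde p_j^{\,b}\|_{L^2(\mathbb R)}\le C\varepsilon\,4^j|s|^2 .$$

On $\Sigma_j$ we have $4^j|s|^2\le C2^j|s|^{2/3}$. Thus (4.10) and (4.11) give (4.2) for the law $\tilde F$, with $C\varepsilon$ in place of $\varepsilon$. Lemma 1 shows that $|\Phi-\tilde\Phi|\le C\varepsilon$ on the disc $|1-s|\le q$. Cauchy's inequalities for the Taylor coefficients complete the proof. ∎

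## 5. Lower bounds

The likelihood can be avoided by a smoothing inequality. It is a point process version of the Charlier polynomial bounds used in Poisson approximation; compare Roos [13].

Let $\mathcal S$ be a finite disjoint union of copies of $[0,T]$, with Lebesgue measure. For a finite measure $K$ on the finite configurations in $\mathcal S$, let $P_K$ be the law of the superposition of a Poisson process of configurations with intensity $K$. Its log generating functional is
$$\mathcal L_K(\varphi)=\int\Big(\prod_{t\in\alpha}(1+\varphi(t))-1\Big)K(d\alpha),\qquad-1\le\varphi\le0 .$$

**Lemma 3.** *Suppose that $K_0$ and $K_1$ both dominate $\lambda$ times Lebesgue measure on one-point configurations, where $\lambda>0$. Suppose also that*
$$\mathcal L_{K_1}(\varphi)-\mathcal L_{K_0}(\varphi)=\sum_{j=1}^N\int_{\mathcal S^j}k_j\,\varphi^{\otimes j}$$
*with bounded kernels $k_j$. Then the total variation norm of $P_{K_1}-P_{K_0}$ is at most $\sum_j(j!/\lambda^j)^{1/2}\|k_j\|_{L^2}$.*

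*Proof.* We work in the Banach algebra of finite signed measures on configurations, with convolution induced by superposition. There $P_K=\exp(K-|K|\delta_\emptyset)$, where $|K|$ is the total mass. Put $K_\theta=(1-\theta)K_0+\theta K_1$ and $G=K_1-K_0-(|K_1|-|K_0|)\delta_\emptyset$. Then
$$P_{K_1}-P_{K_0}=\int_0^1P_{K_\theta}*G\,d\theta .$$
Each $P_{K_\theta}$ is the convolution of a probability measure with the law $\Pi$ of a Poisson process of rate $\lambda$. So it suffices to bound the norm of $\Pi*G$.

The generating functional of $\Pi*G$ is $e^{\lambda\int\varphi}\sum_j\int k_j\varphi^{\otimes j}$. The multiple Wiener–Itô integrals $W_j$ under $\Pi$ satisfy
$$E\Big[W_j(k)\prod_t(1+\varphi(t))\Big]=e^{\lambda\int\varphi}\lambda^j\int k\,\varphi^{\otimes j},\qquad EW_j(k)^2\le j!\,\lambda^j\|k\|_{L^2}^2$$
(Last and Penrose [8, Chs. 12 and 18]). Since generating functionals determine finite signed measures, $\Pi*G$ has the $\Pi$-density $\sum_j\lambda^{-j}W_j(k_j)$. The Cauchy–Schwarz inequality gives the claim. ∎

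Below, test functions are extended by zero outside $[0,T]$, and $U\varphi(x)=h^{-1}\int_x^{x+h}\varphi$. The form $\int(U\varphi)^j\,dx$ has a nonnegative kernel that is bounded by $h^{1-j}$ and has integral at most $T$. The same is true of $\int\psi\,(U\varphi)^j\,dx$, with the bound $h^{-j}$. Hence the squared $L^2$ norms of these kernels are at most
$$Th^{1-j}\quad\text{and}\quad Th^{-j},\quad\text{respectively.}\tag{5.1}$$

*Proof of the lower bound in Theorem 1.* Put $N=\max(n,2)$, $h=h_1$ and $\epsilon=\kappa\,r_1(T)$, with a small constant $\kappa\le1/2$. In model 1, let $\nu_1=\dots=\nu_N=\alpha_0$ for a small constant $\alpha_0$, let the other rates vanish, and let
$$F=(1-\epsilon)\delta_0+\epsilon\,\mathrm{Unif}[0,h].$$
The tail condition holds because $\epsilon\le\tau(h)$.

Record the undisplaced spikes of an event as one point, marked by their number, and record each displaced spike as a point with mark 1. The data are a function of this process on $\mathcal S=[0,T]\times\{1,\dots,N\}$. With $\varphi_m=\varphi(\cdot,m)$ and $\varphi_0=0$, its log generating functional is
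$$\alpha_0\sum_{l=1}^N\sum_{m=0}^l\binom lm(1-\epsilon)^m\epsilon^{l-m}\int\Big[(1+\varphi_m)(1+U\varphi_1)^{l-m}-1\Big]dx.\tag{5.2}$$
Write the linear part of (5.2) as $\sum_m\nu_m'\int\varphi_m$. Model 0 has the rates $\nu_m'$ and no jitter, so its log generating functional is exactly this linear part. Both models belong to $\mathcal I$ if $\alpha_0$ is small, and both satisfy the domination condition of Lemma 3 with $\lambda=2^{-N}\alpha_0$.

Every nonlinear term of (5.2) carries a factor $\epsilon$. By (5.1) and Lemma 3, the two laws differ in total variation norm by at most $C\epsilon(T/h)^{1/2}=C\kappa$. We choose $\kappa$ so that this is at most $1/2$.

On the other hand, $\nu_N'=\alpha_0(1-\epsilon)^N$, and for $N=2$ we also have $\nu_1'+2\nu_2'=3\alpha_0$. In either case $|\nu_n-\nu_n'|\ge\alpha_0\epsilon$. Every estimator therefore errs by at least $\alpha_0\epsilon/2$, with probability at least $3/8$, under one of the two models. ∎

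*Proof of the lower bound in Theorem 2.* Put $h=h_{N-1}$ and $\epsilon=\kappa\,r_{N-1}(T)$. Both models contain unjittered events of each order $l\le N$ at a small constant rate $\alpha_0$. We add events of order $l$ at the rate $\epsilon\binom Nl$, all of whose spikes are displaced independently and uniformly in $[0,h]$. They are added to model 1 if $N-l$ is even, and to model 0 if $N-l$ is odd.

The jittered events form a fraction of at most $2^N\epsilon/\alpha_0$ of the events of each order. So both models lie in $\mathcal D_N$ for small $\kappa$. Their log generating functionals on $\mathcal S=[0,T]$ differ by
$$\epsilon\sum_{l=1}^N(-1)^{N-l}\binom Nl\int\big[(1+U\varphi)^l-1\big]dx=\epsilon\int(U\varphi)^N\,dx .$$
Lemma 3 with $\lambda=\alpha_0$, together with (5.1), bounds the distance between the laws by $C\epsilon(Th^{1-N})^{1/2}=C\kappa$. The two values of $\nu_n$ differ by $\epsilon\binom Nn$, and we conclude as before. ∎

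## 6. Discussion

The conflict between narrow and wide bins noted in [5] is real, and (3.1) describes the best possible compromise. Under independent jitter, looking across a lag $h$ costs only a factor $h$ in variance, whatever the order of the assemblies. This cost is due entirely to ignorance of the jitter law, since the parametric rate returns when $F$ is known.

The lower bounds explain the difference between the two classes. Under independence, a hardest alternative lets an occasional spike stray far from its event. Under dependence, whole events can be spread out together, in such a way that all cumulants of order below $N$ agree. One kind of dependence is harmless: an additional independent shift common to all spikes of an event only moves the event time, and leaves the law of the data unchanged.

The results concern attainable accuracy. The estimator is defined by an infinite-dimensional minimization, and we have neither an efficient algorithm nor a numerical study. Its constants are not optimized and may be large. It uses exact spike times, a known tail bound and stationary rates. The sixth moment in (A1) is needed only for the variance of $\widehat M$, and we do not claim that it is necessary.

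## Appendix A: Stability of the jitter law

Recovering a phase from the bispectrum is a classical idea (Lii and Rosenblatt [9]). We need the further facts that one marginal of the bispectrum suffices, and that the recovery is Lipschitz in $L^2$.

**A.1. A linear inequality.** Let $H=\{(\xi,\eta):\xi,\eta,\xi+\eta\in I\}$, and define $J:L^2(I)\to L^2(H)$ by
$$Jv(\xi,\eta)=v(\xi)+v(\eta)+v(-\xi-\eta).$$
Lebesgue measure on $H$ is invariant under permutations of $(\xi,\eta,-\xi-\eta)$. For a function $w$ with the same symmetry it follows that $J^*w(\xi)=3\int_{H_\xi}w(\xi,\eta)\,d\eta$. In particular,
$$J^*Jv(\xi)=3(2\omega-|\xi|)\,v(\xi)+6\int_{H_\xi}v(\eta)\,d\eta .$$
This is an invertible operator plus a Hilbert–Schmidt operator, so it has closed range. Hence $J$ is bounded below on the orthogonal complement of its kernel.

If $Jv=0$, applying $\partial_\xi\partial_\eta$ in the sense of distributions gives $v''=0$. Thus $v$ is affine, and $Jv=0$ forces its constant term to vanish. We conclude that
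$$\|Jv\|_{L^2(H)}\ge c\,\|v\|\qquad\text{whenever}\quad\int_I\xi\,v(\xi)\,d\xi=0.\tag{A.1}$$

**A.2. Proof of Lemma 2.** The first inequality follows from
$$\mu_2(|f|^2-|\tilde f|^2)=S_2-\tilde S_2-(\mu_2-\tilde\mu_2)|\tilde f|^2 .$$
By (2.1), it implies
$$\mu_2\,\big\||f|-|\tilde f|\big\|\le C\varepsilon.\tag{A.2}$$

Again by (2.1), the principal logarithms $\ell=\log f$ and $\tilde\ell=\log\tilde f$ are bounded by $1/30$ on $I$. We have $S_3=\mu_3e^{J\ell}$ on $H$, and $\Re e^z\ge5/6$ for $|z|\le1/10$.

If $\tilde\mu_3\le\mu_3/2$, then $\Re(S_3-\tilde S_3)\ge\mu_3/3$ on $H$. Hence $\mu_3\le C\|M-\tilde M\|\le C\varepsilon$, and the second inequality holds with $b=0$. It also holds trivially if $\mu_3=0$.

In the remaining case, $\tilde\mu_3>\mu_3/2>0$. Put
$$v=\ell-\tilde\ell+\tfrac13\log(\mu_3/\tilde\mu_3)-ib\xi .$$
The real part of $\ell-\tilde\ell$ is even, so a real $b$ can be chosen with $\int_I\xi v=0$. Since $J$ annihilates the function $\xi$,
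$$S_3-\tilde S_3=w\,Jv,\qquad w=\int_0^1\mu_3^\theta\,\tilde\mu_3^{1-\theta}\,e^{\theta J\ell+(1-\theta)J\tilde\ell}\,d\theta,\qquad\Re w\ge\mu_3/3 .$$
Therefore
$$\frac{\mu_3}3\|Jv\|_{L^2(H)}^2\le\Re\iint_H(S_3-\tilde S_3)\,\overline{Jv}=3\,\Re\int_I(M-\tilde M)\,\bar v\le3\varepsilon\|v\| .$$
By (A.1), $\mu_3\|v\|\le C\varepsilon$. Finally, $|f-e^{ib\xi}\tilde f|\le\big||f|-|\tilde f|\big|+|\Im v|$. Together with (A.2), this proves the second inequality. ∎

## Appendix B: Evaluation of the sampling errors

**B.1. Cumulants.** Write $\|k\|_*^2$ for the sum of $\sup|k|^2$ over the unit lattice cubes.

**Lemma 4.** *Consider $\mathcal I$ with $m\in\{2,3\}$, or $\mathcal D_N$ with $2\le m\le N$. On a suitable probability space, the statistics $\widehat c_m(k)$ coincide for all $k$ with random variables $c_m^*(k)$, except on an event of probability at most $CT\tau(T')$, and*
$$E\,|c_m^*(k)-c_m(k)|^2\le C\Big(\|k\|_\infty^2\,\tau(h)^2+\|k^h\|_*^2/T\Big).$$

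The exceptional probability tends to zero, because $\tau$ is monotone and integrable.

*Proof.* In all the cases considered, $\sum_nn^{2m}\nu_n\le C$. Call an event spanning if it has spikes in two of the $m$ stretches. Two such spikes are at least $3T'$ apart, so one of them is displaced by more than $T'$. The expected number of spanning events is therefore at most $2T\tau(T')\sum_nn^2\nu_n$.

For each stretch, replace the process of spanning events by its own independent copy. The stretches then become independent and keep their individual laws. They are unchanged outside an event of probability $CT\tau(T')$. Let $c_m^*(k)$ be (2.4) computed from the new stretches. The pooled spikes now come from a Poisson process of marked events in which each of the $m$ marks has the same intensity.

Group the spikes of a tuple according to their events, and apply the multivariate Mecke formula [8, Ch. 4]. The expectation becomes a sum over partitions of the $m$ positions. A block of size $a$ contributes the factor $\sum_le^{2\pi ila/m}$, which vanishes unless $a=m$. Thus $Ec_m^*(k)=c_m(k^h)$, and this differs from $c_m(k)$ by at most $m\mu_m\tau(h)\|k\|_\infty$.

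For the second absolute moment, partition the $2m$ positions of two tuples in the same way. A block with $a$ positions from the first tuple and $a'$ from the second contributes zero unless $a\equiv a'\pmod m$. The partition into the two full tuples gives $|Ec_m^*(k)|^2$. In every other contributing partition, each block meets both tuples.

Fix such a partition, and let $\psi(\mathbf t)=1_{[0,T']}(t_1)\,k^h(t_2-t_1,\dots,t_m-t_1)$. Its contribution is at most $CT^{-2}$ times the integral of $|\psi(\mathbf t)|^2+|\psi(\mathbf t')|^2$ against a product measure. This measure has one factor for each block, namely the intensity of the $a+a'$ spike times selected from one event. Each factor gives mass at most $\sum_nn^{a+a'}\nu_n\le C$ to the set where one specified coordinate lies in a given unit interval. Since every block meets both tuples, the product gives mass at most $C$ to the set where $\mathbf t$ lies in a given unit cube, and likewise for $\mathbf t'$. The integral is therefore at most $C\|\psi\|_*^2\le CT\|k^h\|_*^2$. Summing over the finitely many partitions proves the lemma. ∎

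The kernels for $\mu_2$ and $S_2(\xi)$ are bounded functions of one variable, so $\|k^h\|_*^2\le Ch$. By (2.3), the same bound holds for $k_\xi$, uniformly in $\xi$. We integrate the inequality of Lemma 4 over $\xi\in I$ and take $h=h_1$. This shows that the first three terms of $\Delta(\widehat{\mathbf m},\mathbf m(\vartheta))$ are $O_p(r_1(T))$, uniformly over $\mathcal I$.

**B.2. Soft bins.** For $s\in D$, every factor $1-su_j(t-x)$ has modulus at most one. Omitting the spikes outside $[0,T]$ therefore causes a bias
$$|E\widehat\gamma_j(s)-\gamma_j(s)|\le\mu_1|s|\int u_j(v)\min(1,|v|/T)\,dv\le C|s|\,2^{3j/2}\,T^{-1/2},$$
where we used $\min(1,x)\le\sqrt x$.

By the Poincaré inequality [8, Ch. 18], the variance of a Poisson functional is at most the expected squared effect of adding one event, integrated against the intensity measure. An event with $l$ spikes in $[0,T]$ changes $\widehat\gamma_j(s)$ by at most $l|s|\sqrt\pi\,\sigma_j/T$. The integral of $l^2$ is at most $T\sum_nn^2\nu_n$. So the variance is at most $C|s|^24^j/T$, and altogether
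$$E\,|\widehat\gamma_j(s)-\gamma_j(s)|\le C|s|\,2^{3j/2}\,T^{-1/2}\qquad(s\in D).\tag{B.1}$$

The difference $\widehat\gamma_j-\gamma_j$ is analytic in $D$. On the shell $\Sigma_k\setminus\Sigma_{k+1}$, the modulus $|s|$ is comparable to $8^{-k}$. By (4.3) and the mean value inequality, the supremum of $|\widehat\gamma_j-\gamma_j|$ over this shell is at most $C\,8^{2k}$ times its area integral over $\{s\in D:|s|\le8^{1-k}\}$. Hence (B.1) gives
$$E\sup_{s\in\Sigma_k\setminus\Sigma_{k+1}}\frac{|\widehat\gamma_j(s)-\gamma_j(s)|}{2^j|s|^{2/3}}\le C\,2^{j/2-k}\,T^{-1/2}.$$
The sum over $k\ge j\ge0$ is at most $CT^{-1/2}$. This completes the proof of Proposition 2. ∎
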